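# ON THE BEST RATE OF SELFOPTIMIZATION FOR MULTIARMED BANDIT PROBLEMS WITH CONTROLLED ARMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit with $N$ controlled Markov arms on a general state space is considered, together with a family of $r$ nearly optimal control functions. The functions take at most $A$ values at each state, and their expected costs converge at a geometric rate $\gamma$. A strategy with randomized forcing is constructed whose average cost at time $t$ differs from the best value available in the family by at most
$$\min\{1,\ (Nr/t)^{1/2},\ (N\log r/t)^{1/(3+\beta)}\},\qquad \beta=\log A/\log(1/\gamma),$$
up to a logarithmic factor. This rate is shown to be minimax optimal in $N$, $r$ and $t$ simultaneously, up to logarithmic factors. The optimal length of forcing is also determined.

*Mathematics Subject Classification*: 93E20, 93E35, 90C40.
*Key words and phrases*: multiarmed bandit, adaptive control, selfoptimizing strategies, minimax rate.

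**1. Introduction.** We consider $N\ge2$ controlled Markov chains, called arms, on a measurable space $E$, with controls in a compact metric space $U$. The $j$th arm has transition kernel $P^{\theta_j}(x,v,\cdot)$, where $\theta_j\in\Theta$ is unknown. At each time $i$ one arm is played with some control $v$. If its position is $x$, the cost $c_i=c(x,v)\in[0,1]$ is paid and this arm moves, while the others stay at rest. A strategy may be randomized and may use all past positions and controls. Its performance is measured by
$$J(t)=t^{-1}\sum_{i=0}^{t-1}c_i .$$

For a measurable $u:E\to U$, let $J^\theta(u)$ be the long run expected average cost of one arm controlled by $u$. Put $\lambda(\theta)=\inf_uJ^\theta(u)$. A family $\vartheta=\{u_1,\dots,u_r\}$, $r\ge2$, is *$\varepsilon$-optimal* if $\min_lJ^\theta(u_l)\le\lambda(\theta)+\varepsilon$ for all $\theta$. We write
$$J^*=\min_{j,l}J^{\theta_j}(u_l),\qquad \lambda^*=\min_j\lambda(\theta_j).$$
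Thus $\lambda^*\le J^*\le\lambda^*+\varepsilon$ for an $\varepsilon$-optimal family. The *gap* of a pair $(j,u)$ is $J^{\theta_j}(u)-J^*$.

Drabik [4] studied this problem under the uniform ergodicity condition
$$|(P_u^\theta)^n(x,F)-\pi_u^\theta(F)|\le\gamma^n\quad\text{for all }\theta,u,x,F,n,\tag{1.1}$$
where $0<\gamma<1$ and $\pi^\theta_u$ is the invariant measure. Her strategies with forcing give, almost surely, $\limsup J(t)\le\lambda^*+3\varepsilon$ for a constant decision horizon and $\limsup J(t)=J^*$ for an increasing one ([4], Theorems 2.1 and 3.1). No rate is obtained there. We ask how fast $J^*$ can be approached.

The proofs in [4] use (1.1) only through the following condition, which is our standing assumption. For a known $M\ge1$,
$$|\mathbf E_x^{\theta,u}c(x_n,u(x_n))-J^\theta(u)|\le M\gamma^n\quad\text{for }\theta\in\Theta,\ u\in\vartheta,\ x\in E,\ n\ge0.\tag{1.2}$$
Condition (1.1) implies (1.2) with $M=1$.

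Let $A\ge2$ be an integer bounding the cardinalities of the sets $U(x)=\{u(x):u\in\vartheta\}$. One can always take $A=r$, and for finite $U$ also $A=|U|$. Put $\beta=\log A/\log(1/\gamma)$ and
$$\psi_d(t)=\min\Big\{1,\ \Big(\frac{Nr}t\Big)^{1/2},\ \Big(\frac{N\log r}t\Big)^{1/(d+\beta)}\Big\},\qquad d=2,3.$$
Note that $\psi_d(t)\ge t^{-1/2}$. Unless stated otherwise, $C,C_1,\tau_0$ denote positive constants depending only on $\gamma,M,A$. The value of $C$ may change from line to line.

Our main result (Theorems 2.1 and 3.1) is that, under (1.2), **the minimax order of $\mathbf EJ(t)-J^*$ is $\psi_3(t)$**, up to powers of $\log t$. Equivalently, apart from logarithms, accuracy $\delta$ is reached at time
$$N\min\{r\delta^{-2},\ \delta^{-3-\beta}\log r\},$$
and in general no earlier. No densities, continuity or comparability of invariant measures are assumed.

Finite families of nearly optimal controls were used for adaptive control in [13] and [5]. Asymptotically efficient choice among a fixed finite set of control laws was studied in [7]. The closest finite time result is that of Azar, Lazaric and Brunskill [1]. With $Nr$ candidates, their bound is of order $(Nr/t)^{1/2}$ up to logarithms, under assumptions weaker than (1.2). Like the strategies of [4], their method tests the candidates separately, so it gives nothing before time $Nr$.

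Dependence on $\log r$ is known for the problem of finding a good control when the process can be reset ([10]; see also [9]). Hu and Wager [8] found the minimax exponent $1/(2+\beta)$ for evaluating one control from passively collected data on a partially observed mixing chain. In these problems the cost of experiments is not counted. The upper bound of Section 2 combines the importance weights of [10] and [8] with forcing. The main new point is that this combination cannot be improved: the minimax exponent $1/(3+\beta)$ does not seem to have appeared before.

Section 2 contains the strategy and Section 3 the matching lower bound. Section 4 shows that a good pair can be identified with error of order $\psi_2(t)$ and no better, even under (1.1). One question is left open. The examples of Section 3 can be made uniformly ergodic, but with a constant in (1.1) larger than the one in (1.2). If (1.1) is required with the same $\gamma$, we prove only that the minimax order of $\mathbf EJ(t)-J^*$ lies between $\psi_2(t)$ and $\psi_3(t)$.

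By a *run* we mean an interval of time, beginning at a stopping time, during which one pair $(j,u)$ with $u\in\vartheta$ is used. The pair and the length are known when the run begins. Put $H=M/(1-\gamma)$. The following estimate is standard (compare [1], Lemma 1).

LEMMA 1.1. *Let $T\ge2$, and let $c_0',\dots,c_{m-1}'$ be the costs in a run of $(j,u)$. Given the past, with probability at least $1-1/(2T^2)$,*
$$\max_{s\le m}\Big|\sum_{i<s}(c_i'-J^{\theta_j}(u))\Big|\le4H\sqrt{m\log2T}.\tag{1.3}$$

Proof. Write $\theta=\theta_j$ and
$$f(x)=\sum_{n\ge0}\big(\mathbf E_x^{\theta,u}c(x_n,u(x_n))-J^\theta(u)\big).$$
Then $|f|\le H$ and $c(x,u(x))-J^\theta(u)=f(x)-P_u^\theta f(x)$. The sum in (1.3) therefore equals
$$f(x_0)-f(x_s)+\sum_{i<s}\big(f(x_{i+1})-P_u^\theta f(x_i)\big).$$
The last sum is a martingale whose increments have conditional range at most $2H$. By the maximal Azuma–Hoeffding inequality, its modulus exceeds $2H\sqrt{m\log2T}$ for some $s\le m$ with probability at most $2(2T)^{-2}$. ∎

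EXAMPLE 1. Let $E=\{0,1\}^m$ and $U=\{0,1\}$, and assume (1.1). Suppose that every $\theta$ admits an optimal control of the form $\mathbf 1\{a\cdot x\ge b\}$. The number $r$ of such functions lies between $2^m$ and $2^{O(m^2)}$. Testing them separately, or visiting all states, takes time exponential in $m$. The strategy below reaches accuracy $\delta$ at time $Nm^2\delta^{-3-\beta}$, up to logarithmic factors.

**2. Construction of a strategy with randomized forcing.** We first fix a horizon $T\ge2$, put $L=\log2T$, and describe two procedures. The initial positions of the arms are arbitrary.

**A. Elimination.** This is the method of [6]. Initially all $Nr$ pairs are active. In stage $s=1,2,\dots$ every active pair is used in one run of length $m_s=\lceil16H^2L4^s\rceil$. We then discard the pairs whose average cost in this stage exceeds the smallest one by more than $2^{1-s}$. The procedure is cut off at time $T$.

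**B. Randomized forcing.** Given $0<\delta<1$, put
$$n=\Big\lceil\frac{\log(1/\delta)}{\log(1/\gamma)}\Big\rceil,\qquad K=A^{n+1},\qquad m=\lceil4K\delta^{-2}\log(4NrT)\rceil .$$
Each arm is played for $m$ blocks of $n+1$ steps. At position $x$ the control is drawn uniformly from $U(x)$. For a block $(x_0,v_0,\dots,x_n,v_n)$ and every $u\in\vartheta$ we compute
$$Y(u)=c(x_n,v_n)\prod_{i=0}^n|U(x_i)|\,\mathbf 1\{v_i=u(x_i)\}.$$
We then select a pair $(j,u)$ minimizing the average of $Y(u)$ over the blocks of arm $j$.

LEMMA 2.1. *Under procedure A, with probability at least $1-1/T$,*
$$\max_{t\le T}\Big|\sum_{i<t}(c_i-J^*)\Big|\le CL\sqrt{NrT},$$
*where $C$ depends only on $H$.*

Proof. We may assume that $\delta:=(Nr/T)^{1/2}\le1$. There are at most $T$ runs, so (1.3) holds for all of them with the required probability. On this event the left side of (1.3) is at most $2^{-s}m_s$ for each run of stage $s$.

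Consequently, a pair with gap zero is never discarded, and the pairs used in stage $s$ have gaps at most $2^{3-s}$. A run of stage $s$, or any initial part of it, thus contributes at most $9\cdot2^{-s}m_s\le CL2^s$ in modulus to the sum.

The stages with $2^{-s}\ge\delta$ contribute at most $CNrL/\delta$. The complete runs of later stages contribute at most $9\delta T$. An incomplete run of a later stage contributes at most $8\delta T+4H\sqrt{TL}$. ∎

LEMMA 2.2. *With probability at least $1-1/(2T)$, procedure B selects a pair with gap at most $2(M+1)\delta$. If $N\le T$ and $\delta\ge1/T$, it lasts at most $C_1L^2N\delta^{-2-\beta}\log r$ steps, where $C_1\ge2$.*

Proof. Fix $(j,u)$. Integrating over the controls one at a time shows that the conditional mean of $Y(u)$, given the history up to the start of its block, is $\mathbf E_{x_0}^{\theta_j,u}c(x_n,u(x_n))$. By (1.2) this is within $M\delta$ of $J^{\theta_j}(u)$.

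Since $0\le Y(u)\le K$ and the conditional mean is at most 1, the conditional variance is at most $K$. Let $\xi$ be $Y(u)$ minus its conditional mean, and let $y=\delta/(2K)$. As $e^z\le1+z+z^2$ for $|z|\le1$, the conditional mean of $e^{\pm y\xi}$ is at most $e^{y^2K}$. Hence the average of the $m$ variables $\xi$ exceeds $\delta$ in modulus with probability at most
$$2e^{-m\delta^2/(4K)}\le1/(2NrT).$$
A union bound over the pairs proves the first claim. The second follows from $K\le A^2\delta^{-\beta}$, $n+1\le CL$ and $\log(4NrT)\le CL\log r$. ∎

PROPOSITION 2.1. *Let $T\ge2$.*

(a) *There is a strategy such that, with probability at least $1-1/T$,*
$$\max_{t\le T}\Big|\sum_{i<t}(c_i-J^*)\Big|\le CT\psi_3(T)\log T.\tag{2.1}$$

(b) *There is a strategy which, after at most $T$ steps, names a pair with expected gap at most $C\psi_2(T)\log T$.*

Proof. It suffices to attain each of the three terms in $\psi_d$ separately, and the term 1 is trivial.

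For the second term, (a) is Lemma 2.1. For (b) we may assume $Nr\le T$. We give every pair a run of length $\lfloor T/(Nr)\rfloor$, name the one with the least average cost, and apply Lemma 1.1.

For the third term put
$$\delta_d=(C_1L^2N\log r/T)^{1/(d+\beta)}\le CL(N\log r/T)^{1/(d+\beta)}.$$
If $\delta_d\ge1$ there is nothing to prove. Otherwise $N\le T$ and $\delta_d\ge1/T$, so procedure B with $\delta=\delta_d$ lasts at most $T\delta_d^{d-2}$ steps. For $d=2$ this gives (b). For $d=3$ we use the selected pair until time $T$. By Lemmas 1.1 and 2.2, with probability at least $1-1/T$ the left side of (2.1) is at most
$$T\delta_3+2(M+1)T\delta_3+4H\sqrt{TL}.\qquad∎$$

We now divide time into consecutive epochs of lengths $2^i$, $i\ge1$. In epoch $i$ we apply Proposition 2.1(a) with $T=2^i$.

THEOREM 2.1. *Assume (1.2). Under the above strategy,*
$$\mathbf E|J(t)-J^*|\le C\psi_3(t)\log t\quad\text{for all }t\ge2.$$
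*Moreover, with probability one, $|J(t)-J^*|\le C\psi_3(t)\log t$ for all sufficiently large $t$.*

Proof. The epochs begun before time $t$ satisfy $2^i\le2t$. The function $\psi_3$ is nonincreasing and $t^{1/2}\psi_3(t)$ is nondecreasing, so
$$2^i\psi_3(2^i)\le(2^{i+1}t)^{1/2}\psi_3(t).$$
The epochs in which (2.1) holds therefore contribute at most $Ct\psi_3(t)\log t$ to $t|J(t)-J^*|$.

In epoch $i$, (2.1) fails with probability at most $2^{-i}$, and the contribution is then at most $2^i$. The expected total contribution of failures is thus at most $C\log t$. By the Borel–Cantelli lemma there are almost surely only finitely many failures. Since $t\psi_3(t)\ge t^{1/2}$, both assertions follow. ∎

Changing the family from epoch to epoch removes the error $\varepsilon$.

COROLLARY 2.1. *Suppose that for each $0<\varepsilon\le1$ we are given an $\varepsilon$-optimal family of $r(\varepsilon)$ functions, and that (1.2) holds for all these families with the same $M,\gamma$.*

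(a) *There is a strategy with $J(t)\to\lambda^*$ almost surely.*

(b) *Suppose also that the same $A$ serves for all the families, and that $\log r(\varepsilon)\le a\varepsilon^{-\alpha}$ with $a,\alpha>0$. Then there is a strategy with*
$$|J(t)-\lambda^*|\le C(N/t)^{1/(3+\beta+\alpha)}\log t,$$
*in expectation for $t\ge2$ and almost surely for large $t$. Here $C$ may also depend on $a$.*

Proof. In epoch $i$ we use the family corresponding to some $\varepsilon_i$. Replacing $J^*$ by $\lambda^*$ adds at most $2^i\varepsilon_i$ to the bound for that epoch.

For (a), let $\varepsilon_i\to0$ so slowly that $r(\varepsilon_i)\le2^{i/2}$ for large $i$, and use Lemma 2.1. For (b), take $\varepsilon_i=\min\{1,(N2^{-i})^{1/(3+\beta+\alpha)}\}$, for which $\psi_3(2^i)\le C\varepsilon_i$, and use (2.1). In both cases we sum over the epochs as in Theorem 2.1. ∎

**3. Optimality of the rate.** Procedure B pays a cost of order one for each forcing step. One might hope to do better by experimenting only with controls that are already nearly optimal. We shall construct arms on which all members of $\vartheta$ are nearly optimal, but each new experiment has a price. The construction is related to the combination locks of [11], to the lower bounds for bandits with expert advice (see [2]), and to the effect of switching costs on adversarial bandits [3]. No result of these papers is used.

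We begin with an auxiliary game. Fix integers $r,B\ge2$ and $n\ge1$, and a number $0<\eta\le1/2$. Write $[r]=\{1,\dots,r\}$. A position in the game is a pair $(\Gamma,a)$ with $\Gamma\subset[r]$ and an integer $a\ge0$. The initial position is $([r],0)$.

In each round the player is shown a uniformly distributed map $h:[r]\to[B]$, independent of the past, and makes one of two moves.

- The player *restarts*. The position becomes $([r],0)$.
- The player chooses $b\in[B]$ and observes a sign $\sigma=\pm1$. The position becomes $(\{l\in\Gamma:h(l)=b\},a+1)$.

Under the law $\mathbf P_0$ all signs are fair. Under $\mathbf P_l$, $l\in[r]$, the sign has conditional mean $\eta\mathbf 1\{a\ge n\}\varphi(l)$, where $(\Gamma,a)$ is the position before the move and
$$\varphi(l)=\mathbf 1\{l\in\Gamma\}\,\frac{B\mathbf 1\{h(l)=b\}-1}{B-1}.\tag{3.1}$$
The player may randomize, and stops after $R$ rounds, where $R$ is a bounded stopping time. Let $S$ be the number of restarts and $\bar{\mathbf P}=r^{-1}\sum_l\mathbf P_l$. We write $\|\mathbf P-\mathbf P'\|=\sup_F|\mathbf P(F)-\mathbf P'(F)|$.

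LEMMA 3.1. *Let $\tau\ge3$, $\mathbf E_0R\le\tau$ and $1+\mathbf E_0S\le s$. If*
$$10^4nB\eta^2\tau\le\min\{r,\tau\},\qquad200\,\eta^2s\log\tau\le B^n\log r,\tag{3.2}$$
*then $\|\mathbf P_0-\bar{\mathbf P}\|\le1/4$.*

Proof. All expectations are taken under $\mathbf P_0$. Let $\mathcal G_t$ be generated by the player's randomization and the first $t$ rounds, and let $(\Gamma_t,a_t)$ be the position after these rounds. Let $Q_t(l)$ be the likelihood ratio of $\mathbf P_l$ to $\mathbf P_0$ on $\mathcal G_t$. A round without restart multiplies it by $1+\eta\sigma\mathbf 1\{a_t\ge n\}\varphi(l)$.

Put $\Lambda=e^2\max\{1,r/\tau\}$ and $\kappa=\Lambda/r$. Call $l$ *frozen* from the first time that $Q_t(l)>\Lambda$, and let $\tilde Q_t(l)$ be the ratio stopped at that time. Put $w_t(l)=0$ if $l$ is frozen at time $t$, and $w_t(l)=Q_t(l)/r$ otherwise. Thus $w_t(l)\le\kappa$. Define
$$Z_t=r^{-1}\sum_l\tilde Q_t(l),\qquad D_t=Z_t-\sum_lw_t(l),\qquad m_t=\sum_{l\in\Gamma_t}w_t(l).$$
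Let $\rho$ be the smaller of $R$ and the first time that $Z_t>2$. Then $Z$ is a martingale with $Z_0=1$, and $m_t\le2$ for $t<\rho$.

On $\{Z_\rho\le2\}$ we have $\rho=R$ and $d\bar{\mathbf P}/d\mathbf P_0\ge Z_\rho-D_\rho$. Since $\|\mathbf P_0-\bar{\mathbf P}\|=\mathbf E(1-d\bar{\mathbf P}/d\mathbf P_0)^+$, it follows that
$$\|\mathbf P_0-\bar{\mathbf P}\|\le\mathbf P_0(Z_\rho>2)+\mathbf E(1-Z_\rho)^++\mathbf ED_\rho\le\mathbf E|Z_\rho-1|+\mathbf ED_\rho.\tag{3.3}$$

To estimate the first term, let $h$ be the map of round $t+1$ and put, on $\{t<\rho\}$,
$$X_b=\sum_{l\in\Gamma_t}w_t(l)\big(\mathbf 1\{h(l)=b\}-1/B\big),\qquad b\in[B].$$
The values $h(l)$ are independent, so
$$\mathbf E\Big(\sum_bX_b^2\Bigm|\mathcal G_t\Big)=(1-1/B)\sum_{l\in\Gamma_t}w_t(l)^2\le(1-1/B)\kappa m_t.\tag{3.4}$$
The increment $Z_{t+1}-Z_t$ is either zero or $\eta\sigma X_bB/(B-1)$, with the chosen $b$. By (3.4) its conditional second moment is at most $4\eta^2\kappa$. Hence
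$$\mathbf E|Z_\rho-1|\le2(\eta^2\kappa\tau)^{1/2}.\tag{3.5}$$

To estimate the second term, put
$$V_a=\mathbf E\sum_{t<\rho}m_t\mathbf 1\{a_t=a\},\qquad\nu_a=\mathbf E\sum_{t<\rho}\mathbf 1\{a_t=a\}.$$
The function $\Phi(x)=x\log x-x+1$ is nonnegative, vanishes at 1, and satisfies $\Phi(x)\ge x(\log\Lambda-1)$ for $x>\Lambda$. For a fair sign $\sigma$ and $|y|<1$,
$$\mathbf E\Phi(x(1+y\sigma))-\Phi(x)=x\,\mathbf E(1+y\sigma)\log(1+y\sigma)\le xy^2 .$$
Since $|\varphi(l)|\le\mathbf 1\{l\in\Gamma\}$, summation over the rounds gives
$$(\log\Lambda-1)\mathbf ED_\rho\le r^{-1}\sum_l\mathbf E\Phi(\tilde Q_\rho(l))\le\eta^2\sum_{a\ge n}V_a.\tag{3.6}$$

If $b$ is chosen in round $t+1$, the mean of $m_{t+1}$ over the sign is at most $m_t/B+X_b$, because freezing only removes weight. By (3.4) and Jensen's inequality, on $\{t<\rho\}$,
$$\mathbf E(m_{t+1}\mathbf 1\{a_{t+1}=a_t+1\}\mid\mathcal G_t)\le m_t/B+\sqrt{\kappa m_t}\le qm_t+nB\kappa/2,$$
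where $q=(1+1/(2n))/B\le3/4$. Therefore
$$V_{a+1}\le qV_a+nB\kappa\nu_a/2.$$
We also have $V_0\le2s$, $\sum_a\nu_a\le\tau$ and $q^n\le e^{1/2}B^{-n}$. Iterating the recursion and summing yields
$$\sum_{a\ge n}V_a\le\frac{2sq^n+nB\kappa\tau/2}{1-q}\le14sB^{-n}+2nB\kappa\tau.\tag{3.7}$$

Now $\kappa=e^2/\min\{r,\tau\}$, so the first condition in (3.2) gives $nB\eta^2\kappa\tau\le10^{-3}$. Further,
$$\log\Lambda=2+(\log r-\log\tau)^+\ge\log r/\log\tau,$$
so the second condition gives $\eta^2sB^{-n}\le(\log\Lambda)/200\le(\log\Lambda-1)/100$. By (3.3) and (3.5)–(3.7),
$$\|\mathbf P_0-\bar{\mathbf P}\|\le2\cdot10^{-3/2}+0.14+0.002<1/4.\qquad∎$$

We now realize the game by controlled arms. Let $U=\{0,\dots,A-1\}$. Fix $k\ge2$, $n\ge1$ and $0<\eta\le\min\{1/2,\gamma^{nk}\}$. Identify the nonzero words in $U^k$ with $[B]$, where $B=A^k-1$. Let $\Theta=\{0,*\}\cup[r]$.

A state is $x=(\Gamma,a,h,w,\sigma,\iota)$. Here $\Gamma\subset[r]$, $a\in\{0,\dots,n\}$, $h:[r]\to[B]$, $w$ is a word over $U$ of length less than $k$, $\sigma=\pm1$ and $\iota\in\{0,1\}$. Every arm starts at a fixed state $o$ with $\Gamma=\emptyset$ and $w$ empty. The cost is
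$$c(x,v)=p(1-\sigma+2\iota)/4,\qquad p=\gamma^{3k}/2.$$

At each play the control is appended to $w$. Nothing else changes unless the word reaches length $k$. In that case a *block* ends, and the completed word $b$ acts as follows.

- If $b$ is the zero word, then $(\Gamma,a,\iota)$ becomes $([r],0,1)$. We call this a restart.
- Otherwise $(\Gamma,a,\iota)$ becomes $(\{l\in\Gamma:h(l)=b\},\min\{a+1,n\},0)$.

In both cases $w$ is emptied, a new independent uniform $h$ is drawn, and a new sign is drawn. The mean of the new sign is $0$ for $\theta=0$ and $\eta/2$ for $\theta=*$. For $\theta=l\in[r]$ it is $0$ at a restart, and otherwise $\eta\mathbf 1\{a=n\}\varphi(l)$, computed by (3.1) from the old $\Gamma,a,h$.

The function $u_l$ plays the next letter of $h(l)$ if $l\in\Gamma$ and $w$ is a prefix of $h(l)$. At all other states it plays 0. Put $\vartheta=\{u_1,\dots,u_r\}$ and
$$\mu(0)=0,\qquad\mu(*)=\eta/2,\qquad\mu(l)=\eta\quad(l\in[r]).$$
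Let $T_j$ and $S_j$ be the numbers of plays and restarts of arm $j$ in the first $T$ steps.

LEMMA 3.2. *In this model the left side of (1.2) at time $t$ is at most $\gamma^t/2$. We have $\lambda(\theta)=p(1-\mu(\theta))/4$. The family $\vartheta$ is 0-optimal, and each of its members is $\eta$-optimal for every $\theta$. Under any strategy,*
$$\frac{4T}p\,\mathbf EJ(T)\ge T-\sum_j\mu(\theta_j)\mathbf ET_j+\sum_j\mathbf ES_j-3kN.\tag{3.8}$$

Proof. Apply $u_l$ from an arbitrary state. The first block ends by time $k$. In the second block $u_l$ either spells $h(l)$ with $l\in\Gamma$, or restarts. From the third block on, $l\in\Gamma$ and $u_l$ always spells $h(l)$. In particular $\iota=0$ from time $3k$ on, and all blocks numbered $n+3$ or higher begin with $a=n$.

The sign drawn at the end of such a block has mean $\mu(\theta)$ if $\theta\in\{0,*,l\}$. If $\theta=l'\in[r]\setminus\{l\}$, its mean is zero, since $h$ is independent of $(\Gamma,a)$ and $h(l')=h(l)$ with probability $1/B$. Thus for $t\ge(n+3)k$ the expected cost is constant, equal to $p(1-\mu(\theta))/4$ or $p/4$ respectively.

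For $3k\le t<(n+3)k$ the expected cost differs from this constant by at most $p\eta/2\le\gamma^t/2$. For $t<3k$ the difference is at most $p\le\gamma^t/2$. Under any control each new sign has conditional mean at most $\mu(\theta)$, which gives the claims about optimality.

Every sign drawn on arm $j$, except possibly the last, is in force for exactly $k$ plays. The sum of $\sigma$ over the plays of this arm is therefore at most $2k$ plus $k$ times the sum of the signs drawn. Its expectation is at most $2k+\mu(\theta_j)\mathbf ET_j$. The sum of $\iota$ over these plays is at least $S_j-1$. This proves (3.8). ∎

THEOREM 3.1. *Let $0<\gamma<1$, let $A,N,r\ge2$ be integers, and let $T\ge\tau_0N$. There is a model with finite $E$ and $\Theta$, with $|U|=A$, and with a 0-optimal family of $r$ functions satisfying (1.2) for $M=1$, such that every strategy has*
$$\max_{\theta_1,\dots,\theta_N}\big(\mathbf EJ(T)-J^*\big)\ge\frac{\psi_3(T)}{C(\log(T/N))^{2+8/\beta}}.$$
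*The strategy may depend on $T$ and on the whole model, except for the true parameters.*

Proof. Put $\tau=T/N$, $\ell=\log\tau$ and $\psi=\psi_3(T)$. Then
$$\psi\ge(2\tau)^{-1/2},\qquad\psi^2\tau\le\min\{r,\tau\},\qquad\psi^{3+\beta}\tau\le\log r.\tag{3.9}$$
Let $\eta=\psi\ell^{-2-2/\beta}$. Let $k$ be the least integer with $A^k\ge\ell^2$, and $n$ the largest integer with $\gamma^{nk}\ge\eta$. We have $\gamma^k\ge(A\ell^2)^{-1/\beta}$ and $A^{(n+1)k}>\eta^{-\beta}$. For sufficiently large $\tau_0$ it follows that $k\ge2$, $\eta\le1/2$, and
$$1\le n\le C\ell,\qquad B\le A\ell^2,\qquad B^n\ge A^{nk}(1-n\ell^{-2})\ge\frac{\eta^{-\beta}}{2A\ell^2},\qquad\eta\tau\ge96k.\tag{3.10}$$
Since $p\ge\ell^{-6/\beta}/C$, it suffices to show that the maximum exceeds $p\eta/128$. Suppose that for some strategy it does not.

Let $\mathbf P_0$ correspond to the parameters $(*,0,\dots,0)$, for which $J^*=p(1-\eta/2)/4$. By (3.8) and $3kN\le\eta T/32$,
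$$\sum_{j\ge2}\Big(\frac\eta2\mathbf E_0T_j+\mathbf E_0S_j\Big)\le\frac{\eta T}{16}.$$
Hence $\mathbf E_0T_1\ge7T/8$, and some $j\ge2$ satisfies $\mathbf E_0T_j\le\tau/4$ and $\mathbf E_0S_j\le\eta\tau/8$. Let $\mathbf P_l$ be obtained by changing $\theta_j$ to $l$.

A player of the auxiliary game can reproduce the whole bandit process. The player simulates the other arms, and also arm $j$ up to its first restart, since until then $\Gamma=\emptyset$. Afterwards each block of arm $j$ is a round of the game, and the player supplies the fair signs at restarts. A round unfinished at time $T$ is completed with an arbitrary $b$. The laws $\mathbf P_0,\mathbf P_l$ of the game then induce the laws so denoted here. Moreover, $\mathbf E_0R\le\tau/4+1\le\tau$ and $1+\mathbf E_0S\le s:=\eta\tau$.

By (3.9) and (3.10),
$$nB\eta^2\tau\le C\ell^{-1}\min\{r,\tau\},\qquad\eta^2s\ell B^{-n}\le C\ell^3\eta^{3+\beta}\tau\le C\ell^{-3}\log r.$$
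So (3.2) holds for large $\tau_0$. Lemma 3.1 gives $\bar{\mathbf E}T_1\ge7T/8-T/4$, and hence $\mathbf E_lT_1\ge5T/8$ for some $l$.

Under $\mathbf P_l$ we have $J^*=p(1-\eta)/4$, and (3.8) yields
$$\frac{4T}p(\mathbf E_lJ(T)-J^*)\ge\frac\eta2\mathbf E_lT_1-3kN\ge\frac{9\eta T}{32}.$$
By our supposition the left side is at most $\eta T/32$, a contradiction. ∎

Remark 3.1. The bound persists for uniformly ergodic arms. At each play, send the arm to $o$ with a small probability $\zeta$. Then (1.1) holds with $1-\zeta$ in place of $\gamma$.

Let $e_x(t)$ be the expected cost at time $t$ under $u_l$ in the original model. The new expected cost is
$$(1-\zeta)^te_x(t)+\sum_{i<t}\zeta(1-\zeta)^ie_o(i).$$
It differs from its limit by $\sum_{i\ge t}\zeta(1-\zeta)^i(e_x(t)-e_o(i))$, which is at most $\gamma^t$ in modulus by Lemma 3.2. So (1.2) still holds with $M=1$ and the same $\gamma$.

The values $J^\theta(u_l)$ change by at most $\zeta/(1-\gamma)$, and the law of the first $T$ steps by at most $T\zeta$. The sign of $o$ is in force for at most $k$ plays after each return, so $\lambda(\theta)$ decreases by at most $k\zeta$. Given $\varepsilon>0$, for small $\zeta$ the family is therefore $\varepsilon$-optimal and the bound of Theorem 3.1 holds with $2C$ in place of $C$.

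Remark 3.2. The exponent in Corollary 2.1(b) is also optimal. Put $\delta=(N/T)^{1/(3+\beta+\alpha)}$ and $r=\lceil\exp(\delta^{-\alpha})\rceil$. For large $T/N$ we have $\delta\le\psi_3(T)\le2\delta$ and $\eta\le\delta$. By Lemma 3.2 we may use the family $\{u_1,u_2\}$ for $\varepsilon\ge\eta$, and $\vartheta$ for $\varepsilon<\eta$. Then $\log r(\varepsilon)\le2\varepsilon^{-\alpha}$ for all $\varepsilon\le1$, while Theorem 3.1 gives the lower bound $\delta$ up to a power of $\log(T/N)$.

**4. The necessary length of forcing.** In this section we show that Proposition 2.1(b) is sharp up to logarithms, even when (1.1) holds with the given $\gamma$. The arm can then no longer store the set $\Gamma$. It keeps a counter instead, disguised by an unknown relabelling of the states. This way of hiding a variable is borrowed from lower bounds for episodic problems ([12], [9]).

Let $U=\{0,\dots,A-1\}$, $n\ge1$ and $0<\eta\le\min\{1/2,\gamma^{n+1}\}$. Put
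$$\zeta=\frac1{n+1},\qquad g=\eta\zeta(1-\zeta)^n\ge\frac{\eta}{e(n+1)},\qquad G=16T^2,$$
and let $\mathcal Y=\{0,\dots,n,\partial\}\times[G]$.

A state is $x=(h,\sigma,\iota,y)$, with $h:[r]\to U$, $\sigma=\pm1$, $\iota\in\{0,1\}$ and a label $y\in\mathcal Y\cup\{\circ\}$. All arms start at a fixed state with $y=\circ$. We put $c(x,v)=(1-\sigma)/2$ and $u_l(x)=h(l)$. The set $\Theta$ consists of $0$, $*$ and all pairs $(l,\pi)$, where $l\in[r]$ and $\pi$ is a permutation of $\mathcal Y$.

At each play we draw independently a uniform map $h'$ and bits $\iota',\omega$, with $\mathbf P(\iota'=1)=\zeta$ and $\mathbf P(\omega=1)=\gamma$. For $\theta=0$ or $*$, the new label is uniform on $\mathcal Y$ and the new sign has mean $0$ or $g/2$ respectively, independently of everything else.

For $\theta=(l,\pi)$, the *counter* $z$ is the first coordinate of $\pi^{-1}(y)$, with $z=\partial$ if $y=\circ$. Under the control $v$ it changes to
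$$z'=\begin{cases}0&\text{if }\iota'=1,\\ z+1&\text{if }\iota'=0,\ \omega=1,\ z\in\{0,\dots,n-1\},\ v=h(l),\\ \partial&\text{otherwise.}\end{cases}$$
The new label is $\pi(z',\xi)$, where $\xi$ is an independent uniform element of $[G]$. Given all these variables, the new sign has mean
$$\eta\gamma^{-n-1}\mathbf 1\{z=n,\ \omega=1\}\,\frac{A\mathbf 1\{h(l)=v\}-1}{A-1}.$$
In this section $\mu(0)=0$, $\mu(*)=g/2$ and $\mu(l,\pi)=g$.

LEMMA 4.1. *This model satisfies (1.1). The family $\{u_1,\dots,u_r\}$ is 0-optimal, $\lambda(\theta)=(1-\mu(\theta))/2$, and under any strategy*
$$2T\,\mathbf EJ(T)\ge T-\sum_j\mu(\theta_j)\mathbf ET_j-2N.\tag{4.1}$$

Proof. Given $\omega=0$, the law of the new state does not depend on $(x,v)$. Thus $P^\theta(x,v,\cdot)\ge(1-\gamma)\nu^\theta$ for a probability measure $\nu^\theta$, and (1.1) follows by coupling.

Let $\iota_i,\omega_i,\sigma_i$ be the variables drawn at the $i$th play of arm $j$, with the two sequences of bits generated in advance. We claim that
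$$\mathbf E\sum_{i=1}^{T_j}\sigma_i\le\mu(\theta_j)\mathbf ET_j.\tag{4.2}$$
This is clear for $\theta_j\in\{0,*\}$. For $\theta_j=(l,\pi)$, let $\chi_i$ be the indicator of the event
$$\iota_i=1,\qquad\iota_{i+1}=\dots=\iota_{i+n}=0,\qquad\omega_{i+1}=\dots=\omega_{i+n+1}=1.$$
The first $n+1$ signs are fair. The sign $\sigma_{i+n+1}$ has conditional mean at most $\eta\gamma^{-n-1}\chi_i$, with equality if $u_l$ is always used. Also $\eta\gamma^{-n-1}\mathbf E\chi_i=g$, and $\chi_i$ is independent of $\{T_j\ge i\}$. This proves (4.2) and the claims about optimality.

The signs charged at the plays of arm $j$ sum to at most $2+\sum_{i=1}^{T_j}\sigma_i$, so (4.1) follows. ∎

Let $\tau=T/N\ge1$ and fix a strategy. Let $\mathbf P_0$ be the law of the observations for the parameters $(*,0,\dots,0)$. Choose $j\ge2$ with $\mathbf E_0T_j\le T/(N-1)\le2\tau$. Let $\bar{\mathbf P}$ be the law obtained when $\theta_j$ is replaced by a uniformly distributed pair $(l,\pi)$.

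LEMMA 4.2. *If (3.2) holds with $B=A$ and with $5\tau$ in place of both $\tau$ and $s$, then $\|\mathbf P_0-\bar{\mathbf P}\|\le3/8$.*

Proof. Define $\mathbf P'$ like $\bar{\mathbf P}$, except that the labels shown on arm $j$ are independent and uniform on $\mathcal Y$. The counter still follows the rule above, but is now hidden.

Under $\bar{\mathbf P}$, reveal the values of $\pi$ only when they are needed. At each play, $\xi$ repeats an earlier value with probability at most $T/G$. If it does not, then given everything revealed so far, the label is uniform among the unused ones. This distribution is within $T/G$ of the uniform distribution on $\mathcal Y$. Coupling step by step gives
$$\|\bar{\mathbf P}-\mathbf P'\|\le2T^2/G=1/8.$$

Consider $\mathbf P'$, given $l$. The sign $\sigma_i$ is fair unless $\iota_{i-n-1}=1$ and $\iota_{i-n}=\dots=\iota_{i-1}=0$. In that case the bits $\omega_{i-n},\dots,\omega_i$ have not affected any earlier observation, because the counter differed from $n$ at plays $i-n,\dots,i-1$. Averaging over these bits shows that $\sigma_i$ has mean $\eta\varphi(l)$, given the observed past and the current control. Here $\varphi$ is given by (3.1) with $B=A$ and $b=v$, and $\Gamma$ is the set of $l'$ for which $u_{l'}$ agreed with the controls at those $n$ plays.

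A player of the auxiliary game can therefore reproduce the observations. The player simulates the other arms, all labels, all bits $\iota$, and arm $j$ until its first bit $\iota'=1$. From then on the map displayed on arm $j$ is that of the current round, and the control is submitted as $b$. The resulting sign is passed on if $a=n$ before the move, and is otherwise replaced by a fair sign. After each further bit $\iota'=1$, one additional round is spent on a restart.

This takes at most $2T_j+1$ rounds and $T_j$ restarts. The null law of the game induces $\mathbf P_0$ and the mixture induces $\mathbf P'$. By Lemma 3.1, $\|\mathbf P_0-\mathbf P'\|\le1/4$. ∎

THEOREM 4.1. *Let $0<\gamma<1$, let $A,N,r\ge2$ be integers, and let $T\ge\tau_0N$. There is a model with finite $E$ and $\Theta$ and with $|U|=A$, satisfying (1.1) and having a 0-optimal family of $r$ functions, with the following property. For every strategy, and every rule naming an arm $\hat\jmath$ after $T$ steps, both*
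$$\max_{\theta_1,\dots,\theta_N}\mathbf E\big(\lambda(\theta_{\hat\jmath})-\lambda^*\big)\qquad\text{and}\qquad\max_{\theta_1,\dots,\theta_N}\big(\mathbf EJ(T)-\lambda^*\big)$$
*are at least $\psi_2(T)/(C\log^2(T/N))$.*

Proof. Put $\ell=\log\tau$ and $\eta=\psi_2(T)/\ell$, and note that $\psi_2(T)\ge(2\tau)^{-1/2}$. Let $n$ be the largest integer with $\gamma^{n+1}\ge\eta$. For large $\tau_0$,
$$1\le n\le C\ell,\qquad A^{n+2}>\eta^{-\beta},\qquad g\ge\psi_2(T)/(C\ell^2),\qquad g\tau\ge64.$$
Moreover,
$$nA\eta^2\tau\le C\ell^{-1}\min\{r,\tau\},\qquad\eta^2\tau\ell A^{-n}\le C\ell\eta^{2+\beta}\tau\le C\ell^{-1}\log r.$$
Hence Lemma 4.2 applies. We show that both maxima are at least $g/16$.

Under $\mathbf P_0$, naming an arm other than the first loses $g/4$. Under $\bar{\mathbf P}$, naming the first arm loses $g/4$. Since $\mathbf P_0(\hat\jmath\ne1)+\bar{\mathbf P}(\hat\jmath=1)\ge5/8$, the first maximum is at least $5g/64$.

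Let $\Delta_0$ and $\bar\Delta$ be the values of $\mathbf EJ(T)-\lambda^*$ under the two laws. By (4.1) and Lemma 4.2,
$$2T(\Delta_0+\bar\Delta)\ge\frac g2\big(\mathbf E_0(T-T_1)+\bar{\mathbf E}T_1\big)-4N\ge\frac{5gT}{16}-\frac{gT}{16}=\frac{gT}4 .$$
So one of $\Delta_0,\bar\Delta$ is at least $g/16$. ∎

**References**

[1] M. G. Azar, A. Lazaric and E. Brunskill, *Regret bounds for reinforcement learning with policy advice*, Proc. ECML PKDD 2013; arXiv:1305.1027.

[2] Z. Chase, S. Ito and I. Mehalel, *A tight lower bound for non-stochastic multi-armed bandits with expert advice*, arXiv:2511.00257.

[3] O. Dekel, J. Ding, T. Koren and Y. Peres, *Bandits with switching costs: $T^{2/3}$ regret*, Proc. STOC 2014; arXiv:1310.2997.

[4] E. Drabik, *On nearly selfoptimizing strategies for multiarmed bandit problems with controlled arms*, Appl. Math. (Warsaw) 23 (1996), 449–473.

[5] T. E. Duncan, B. Pasik-Duncan and Ł. Stettner, *Discretized maximum likelihood and almost optimal adaptive control of ergodic Markov models*, SIAM J. Control Optim. 36 (1998), 422–446.

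[6] E. Even-Dar, S. Mannor and Y. Mansour, *Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems*, J. Mach. Learn. Res. 7 (2006), 1079–1105.

[7] T. L. Graves and T. L. Lai, *Asymptotically efficient adaptive choice of control laws in controlled Markov chains*, SIAM J. Control Optim. 35 (1997), 715–743.

[8] Y. Hu and S. Wager, *Off-policy evaluation in partially observed Markov decision processes under sequential ignorability*, Ann. Statist. 51 (2023); arXiv:2110.12343.

[9] Z. Jia, G. Li, A. Rakhlin, A. Sekhari and N. Srebro, *When is agnostic reinforcement learning statistically tractable?*, Proc. NeurIPS 2023; arXiv:2310.06113.

[10] M. Kearns, Y. Mansour and A. Y. Ng, *Approximate planning in large POMDPs via reusable trajectories*, Proc. NIPS 1999.

[11] A. Krishnamurthy, A. Agarwal and J. Langford, *PAC reinforcement learning with rich observations*, Proc. NIPS 2016.

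[12] A. Sekhari, C. Dann, M. Mohri, Y. Mansour and K. Sridharan, *Agnostic reinforcement learning with low-rank MDPs and rich observations*, Proc. NeurIPS 2021; arXiv:2106.11519.

[13] Ł. Stettner, *On nearly self-optimizing strategies for a discrete-time uniformly ergodic adaptive model*, Appl. Math. Optim. 27 (1993), 161–177.
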